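\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}

\title{A time--memory tradeoff for vertex dropping in oracle-based robust combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial decomposition solves the convex relaxation of a min-max-robust problem over $X\subseteq\{0,1\}^n$ by collecting vertices from a linear optimization oracle. If all vertices are kept, it needs at most $2^n$ iterations. We show that no rule for dropping vertices of weight zero can guarantee $2^{O(n)}$ iterations with subexponential memory. More precisely, for some constant $\eta>0$ and all $2\le M\le 2^{\eta n}$, we construct an instance on which every run holding at most $M$ vertices at a time takes at least $(n/\log M)^{\eta n}$ iterations. The instance has at most $n$ scenarios, polynomial encoding length, and a polynomial-time oracle. The bound holds for every starting vertex and all tie-breaking, even if the dropping rule knows the instance, and it survives sufficiently small perturbations of the scenarios. Conversely, we give a rule that holds $O(n^2)$ vertices and needs $n^{O(n)}$ iterations on nondegenerate instances of polynomial encoding length. For such instances, the best possible worst-case bound is thus $n^{\Theta(n)}$ for every memory limit between $3(n+1)^2$ and $2^{n^{1-\varepsilon}}$, with $\varepsilon>0$ fixed.
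\end{abstract}

\section{Introduction}

Combinatorial decisions often have to be taken before their costs are known. In the min-max-robust approach, one fixes a set $U\subseteq\R^{n+1}$ of cost scenarios and looks for an element of a feasible set $X\subseteq\{0,1\}^n$ whose worst cost is smallest. We consider finite sets $U$ throughout. Exact algorithms for this problem can be based on the relaxation
\begin{equation}\label{C}\tag{C}
\begin{array}{ll}
\min & f(x):=\max_{(c_0,c)\in U}\; c^\top x+c_0\\[1ex]
\textnormal{s.t.} & x\in\conv(X).
\end{array}
\end{equation}

Bettiol, Buchheim, De Santis, and Rinaldi~\cite{BBDR} solve~\eqref{C} by \emph{simplicial decomposition} (SD), accessing $X$ only through a linear optimization oracle. Their method minimizes $f$ over the convex hull of the vertices at hand and then asks the oracle for a further vertex. If no vertex is ever removed, none is added twice, so that at most $|X|\le 2^n$ iterations occur. To keep the subproblems small, they also study the removal of all vertices of weight zero. This can cause cycling, but they prove finite termination with probability one after a random perturbation of the scenarios~\cite[Theorem~3]{BBDR}. In their experiments, removed vertices are sometimes generated again, and a more cautious rule performs better.

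In this paper, we ask how much a better dropping rule can achieve. In particular, can some rule combine a moderate number of stored vertices with the $2^{O(n)}$ iteration bound of the method that stores everything? The answer is negative. For a constant $\eta>0$ and all $2\le M\le 2^{\eta n}$, we construct an instance on which every run that drops only vertices of weight zero and holds at most $M$ vertices needs
\[
(n/\log M)^{\eta n}
\]
iterations or more; logarithms are binary. One instance defeats all rules at once, including randomized rules and rules with full knowledge of the instance, and the bound persists under sufficiently small perturbations. For polynomial $M$, and even for $M=2^{n^{0.99}}$, the oracle is called $n^{\Omega(n)}$ times, although it has at most $2^n$ possible answers. We also show that this cannot be improved beyond the constant in the exponent: on nondegenerate instances of polynomial encoding length, a rule holding $O(n^2)$ vertices needs only $n^{O(n)}$ iterations.

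Simplicial decomposition goes back to~\cite{Holloway,Hohenbalken}. Versions with limited memory were studied in~\cite{HLV}, and the difficulty of dropping vertices for nondifferentiable objectives is discussed by Bertsekas and Yu~\cite{BY}. For finite $U$, the method is a form of Dantzig--Wolfe column generation~\cite{DW} or, dually, of Kelley's cutting plane method~\cite{Kelley}. Early work on column dropping in this setting gives conditions under which it is admissible~\cite{Murphy} and reports computational experience~\cite{ONeill}. Our lower bound concerns this family of methods. Problem~\eqref{C} itself can be solved in oracle-polynomial time by the ellipsoid method~\cite{GLS}.

Several lower bounds are known for related algorithms. Kelley's method can be exponentially slow in the dimension even if all cuts are kept~\cite[Section~3.3]{Nesterov}, and exponential examples for the double oracle algorithm are given in~\cite{ZS}. Klein and Young~\cite{KY} bound the number of oracle calls through the support size of approximate solutions. Arguments of these kinds count distinct oracle answers, so they cannot yield more than $|X|$ iterations. The closest results concern methods that discard every inactive point: the simplex method~\cite{KM} and Wolfe's minimum-norm-point method, for which exponential bounds are due to De Loera, Haddock, and Rademacher~\cite{DHR} and, for the oracle-based insertion rule, to Disser and Mosis~\cite{DM}. These bounds are singly exponential in the dimension. They use linearly many points, so they disappear when all these points may be stored. We are not aware of an earlier superexponential bound that holds for all dropping rules.

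Our instances force SD to perform a depth-first search through sequences of distinct elements, while a vertex records only the \emph{set} of elements chosen so far and the next choice. With unlimited memory, the method behaves like dynamic programming over subsets~\cite{HK}. With limited memory, it has to enumerate sequences. The resulting recomputation argument is in the spirit of time--space tradeoffs for pebbling~\cite{LT}. The idea of making a linear programming algorithm carry out a prescribed computation appears, e.g., in~\cite{FS}. To fit our search into $O(n)$ binary variables, we use the inequalities of the permutahedron~\cite{Rado} and the polynomial set systems of~\cite{NW}.

Section~\ref{sec:lower} contains the lower bound. The matching dropping rule is presented in Section~\ref{sec:upper}, and Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{A lower bound for all dropping rules}\label{sec:lower}

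We first show that SD can simulate a lexicographic cutting plane method (Section~\ref{sec:general}). We then construct the inequalities to which this simulation is applied (Section~\ref{sec:instances}) and count the iterations (Section~\ref{sec:count}).

\subsection{General approach}\label{sec:general}

The algorithm of~\cite{BBDR}, equipped with an arbitrary dropping rule, starts from $V^1=\{\hat x^0\}$ for some $\hat x^0\in X$. Iteration $k=1,2,\dots$ consists of the following steps.
\begin{enumerate}
\item The oracle SIM-O returns convex weights $\alpha^k$ on $V^k$, the point $x^k=\sum_v\alpha^k_v v$, and a subgradient $c^k\in\partial f(x^k)$ with $(c^k)^\top(v-x^k)\ge0$ for all $v\in V^k$.
\item The oracle LIN-O returns a minimizer $\hat x^k$ of $(c^k)^\top x$ over $X$.
\item If $(c^k)^\top\hat x^k\ge(c^k)^\top x^k$, the algorithm stops.
\item Otherwise, the \emph{dropping rule} selects a set $W^k$ with $\supp\alpha^k\subseteq W^k\subseteq V^k$, and $V^{k+1}:=W^k\cup\{\hat x^k\}$.
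\end{enumerate}
A \emph{run} is any sequence of choices consistent with this description. It has \emph{memory} $M$ if $|V^k|\le M$ for all $k$. The algorithms \texttt{SD} and \texttt{SD-DROP} of~\cite{BBDR} correspond to $W^k=V^k$ and $W^k=\supp\alpha^k$, respectively. By the encoding length of an instance we mean that of $U$.

We regard the scenarios as affine functions $s_1,\dots,s_m$ of $x$. For $\emptyset\ne V\subseteq X$, linear programming duality gives
\begin{equation}\label{eq:dual}
\val(V):=\min_{x\in\conv(V)}f(x)=\max_{\lambda\ge0,\ \sum_j\lambda_j=1}\ \min_{v\in V}\ \sum_{j=1}^m\lambda_js_j(v).
\end{equation}
The vector $c^k$ is the linear part of a convex combination $\sum_j\lambda^k_js_j$ of scenarios that are active at $x^k$. By Step~1, both $x^k$ and $\lambda^k$ are optimal in~\eqref{eq:dual} for $V=V^k$. In particular, $\val(W^k)=\val(V^k)$.

We call an instance \emph{nondegenerate} if the maximizer $\lambda$ in~\eqref{eq:dual} is unique for every $V$. This holds almost surely after a random perturbation with a density. Indeed, $\val(V)$ is a convex function of the $m$ constant terms, and its subdifferential is the set of maximizers.

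\begin{lemma}\label{lem:strict}
On a nondegenerate instance, $\val(V^{k+1})<\val(V^k)$ holds whenever the algorithm does not stop in iteration $k$.
\end{lemma}
\begin{proof}
Since $\val(W^k)=\val(V^k)$, the vector $\lambda^k$ is the unique maximizer for $W^k$. Every other $\lambda$ thus has a value below $\val(V^k)$ at some point of $W^k$, and $\lambda^k$ has such a value at $\hat x^k$.
\end{proof}

Now let $\cP$ and $\cC$ be disjoint finite sets of affine functions on $\R^d$. We identify a function $\gamma$ with the inequality $\gamma(y)\le0$ and call $\gamma(y)$ its \emph{violation}. The members of $\cP$ are called \emph{priority inequalities}, and those of $\cC$ are called \emph{cuts}. We assume that all coefficients and constant terms are integers of absolute value at most $C\in\mathbb N$, that the coefficients of the variables take at most seven nonzero values, and that some point of
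\[
Y:=\Big\{y\in\R^d_+ : \textstyle\sum_j y_j\le C\Big\}
\]
satisfies all inequalities.

\begin{lemma}\label{lem:sim}
There is a nondegenerate instance with $O(d+\log C)$ binary variables, $d+2$ scenarios, encoding length polynomial in $d+\log C$, and feasible set $X=\{v_\circ\}\cup\{v_\gamma:\gamma\in\cP\cup\cC\}$, on which every run behaves as follows. The first iteration $k_0$ with $v_\circ\in V^{k_0}$ satisfies $k_0\le2$. For $k\ge k_0$, let $y^k$ be the lexicographically smallest point of $Y$ satisfying all $\gamma$ with $v_\gamma\in V^k$. The run reaches a first iteration $k^*\ge k_0$ in which $y^{k^*}$ satisfies all of $\cP\cup\cC$, and for $k_0\le k<k^*$,
\begin{itemize}
\item[(i)] $y^{k+1}$ is lexicographically larger than $y^k$;
\item[(ii)] if $y^k$ violates a member of $\cP$, then $\hat x^k=v_\gamma$ for some $\gamma\in\cP$;
\item[(iii)] otherwise, $\hat x^k=v_\gamma$ for a cut $\gamma\in\cC$ of maximum violation at $y^k$.
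\end{itemize}
The statements about runs remain true under every sufficiently small perturbation of the scenarios.
\end{lemma}
\begin{proof}
Set $\Lambda:=3\,d!\,C^{d+2}$. We introduce a further variable $y_0$, write $\bar y=(y_0,y)$, and consider the functions
\[
y_0,\qquad \Lambda\gamma(y)-2\Lambda Cy_0\quad(\gamma\in\cP),\qquad \gamma(y)-2\Lambda Cy_0\quad(\gamma\in\cC).
\]
Each of them is a subset sum of one list $A_1,\dots,A_n$ of $n=O(d+\log C)$ affine functions. This list consists of the functions $\kappa y_j$ for $j\ge1$ and each of the seven coefficient values $\kappa$, the constants $\pm2^i$ with $1\le 2^i\le C$, the $\Lambda$-multiples of all these, and the functions $y_0$ and $-2\Lambda Cy_0$. Using binary expansions for the constant terms, we obtain incidence vectors $v_\circ$ (for $y_0$) and $v_\gamma$. They form the set $X$. Put $\Gamma(x,\bar y):=\sum_i x_iA_i(\bar y)$.

Let $\bar Y:=\{\bar y\ge0:\sum_{j=0}^dy_j\le C\}$. For each vertex $\bar y$ of this simplex, we introduce the scenario
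\[
x\mapsto-\Gamma(x,\bar y)-\sum_{j=0}^d\epsilon^{j+1}y_j .
\]
This expression is affine in $\bar y$, so the vectors $\lambda$ correspond bijectively to the points of $\bar Y$. Up to sign, the maximization problem in~\eqref{eq:dual} becomes
\begin{equation}\label{eq:lex}
\min\Big\{\theta+\sum_{j=0}^d\epsilon^{j+1}y_j\ :\ \bar y\in\bar Y,\ \ \Gamma(v,\bar y)\le\theta\ \ \forall v\in V\Big\}.
\end{equation}
Given its solution, LIN-O maximizes $\Gamma(v,\bar y)$ over $v\in X$, and the algorithm stops if and only if the maximum is at most $\theta$.

The vertices of the feasible regions in~\eqref{eq:lex} have polynomial encoding length, uniformly in $V$. We can thus choose $\epsilon>0$ of polynomial encoding length such that the objective orders all these vertices strictly lexicographically in $(\theta,y_0,y_1,\dots,y_d)$. Then the unique solution of~\eqref{eq:lex} is the lexicographic minimum, and the instance is nondegenerate. By Lemma~\ref{lem:strict}, the solutions increase lexicographically along every run.

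If $\hat x^0\ne v_\circ$, the first solution has $\bar y=(C,0)$, because $y_0$ has the most negative coefficient. At this point, only $v_\circ$ has a positive value of $\Gamma$, so it is added. Hence $k_0\le2$, and $\theta\ge y_0\ge0$ in iteration $k_0$. On the other hand, by our feasibility assumption, \eqref{eq:lex} always has a feasible point with $\theta=y_0=0$. By monotonicity, the solution in each iteration $k\ge k_0$ is therefore $(0,0,y^k)$. This proves~(i) and~(iii). It also shows that the run stops exactly when $y^k$ violates no inequality, which must happen eventually by~(i).

For~(ii), note that $y^k$ is a vertex of a polytope defined by integers of absolute value at most $C$. A positive violation at $y^k$ is hence at least $1/(d!\,C^d)$. After multiplication by $\Lambda$, it is at least $3C^2$, while no cut has a violation above $C^2+C$ on $Y$.

Finally, consider a perturbation of the scenarios, and recall that $X$ has finitely many subsets. If the perturbation is small enough, any two sets with different original values still have different values. A perturbed run thus satisfies $\val(W^k)=\val(V^k)$ for the original data as well. By compactness, the perturbed maximizers in~\eqref{eq:dual} converge to the unique original ones as the perturbation tends to zero. For small perturbations, every answer of LIN-O is therefore also a valid answer for the original data, and the stopping test fails whenever it fails for the original data. No other properties of a run were used above or in Lemma~\ref{lem:strict}.
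\end{proof}

Priority inequalities may be dropped like any other vertex. However, by~(ii), a cut can only be generated at a point that satisfies all of them.

\subsection{Construction of the instances}\label{sec:instances}

Fix integers $B\ge2$ and $h\ge61B^3$, and set $\ell:=2hB$. By Bertrand's postulate, there is a prime $q$ with $\sqrt\ell<q\le2\sqrt\ell$. In particular, $q>11B^2$.

We start with the tree to be searched. Let $E$ be the union of the $2h$ \emph{blocks} $E_\beta:=\{\beta\}\times\{1,\dots,2B\}$, where $\beta=1,\dots,2h$. The \emph{levels} $i=1,\dots,\ell$ are assigned cyclically to blocks by $\beta(i)\equiv i \pmod{2h}$, so that each block serves $B$ levels. A \emph{node} is a sequence $\sigma=(a_1,\dots,a_t)$ with $0\le t\le\ell$ such that the pairs $(\beta(i),a_i)$ are distinct elements of $E$. The set $S(\sigma)$ of these pairs is the \emph{state} of $\sigma$.

The nodes form a tree of depth $\ell$ under the prefix relation, in which every inner node has at least $B+1$ children. A node counts as a prefix and as a descendant of itself. We order nodes lexicographically after padding them with zeros to length $\ell$; this is the order of depth-first search. Many nodes share the same state. However, since any $2h$ consecutive levels use different blocks,
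\begin{equation}\label{eq:distinct}
\text{the descendants of a node within distance $2h$ have pairwise distinct states.}
\end{equation}

An \emph{arc} is a pair $(S,a)$, where $S$ is a state of size $i-1<\ell$ and $(\beta(i),a)\in E\setminus S$. It has \emph{tail} $S$, level $i$, and \emph{label} $(i,a)$. We write $S+a:=S\cup\{(\beta(i),a)\}$. We rank the labels by preferring larger $i$ and, for equal $i$, smaller $a$.

For a node $\sigma=(a_1,\dots,a_t)$, let $S_0,\dots,S_t$ be the states of its prefixes, and put $a_i:=0$ for $i>t$. A \emph{candidate} of $\sigma$ is an arc $(S_{i-1},b)$ with $i\le t+1$ and $b>a_i$. Only the last leaf has no candidate. For every other node, the candidate $(S_{i-1},b)$ with the best label yields the next node in our order, namely $\sigma^+:=(a_1,\dots,a_{i-1},b)$.

Next, we encode the labels. The graphs of the polynomials of degree at most two over $\mathbb F_q$ give $q^3\ge2B\ell$ vectors in $\{0,1\}^{q^2}$. Each has $q$ ones, and any two have at most two ones in common. We assign distinct vectors $\psi^{i,a}$ of this family to the $2B\ell$ labels such that better labels receive lexicographically larger vectors.

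Our variables are, in this order,
\[
y=(\tau,p,w,r)\in\R^\ell\times\R^E\times\R^{q^2}\times\R^\ell,
\]
so that $d\le8\ell$. The vector $\tau$ will contain the current node, $p$ will identify the states of its prefixes, and $w$ will be the code of its best candidate. The vector $r$ will compensate for overlaps between codes. For $T\subseteq E$, define the affine function
\[
D_T:=\sum_{\beta=1}^{2h}\ \sum_{j=1}^{|T\cap E_\beta|}\max\{B+1-j,\,0\}\;-\;\sum_{e\in T}p_e .
\]

The set $\cP$ consists of three families. The first one is
\begin{equation}\label{P1}\tag{P1}
D_T\ge0\qquad\text{for all } T\subseteq E_\beta,\ \beta=1,\dots,2h.
\end{equation}
By summing over the blocks, it implies $D_T\ge0$ for all $T\subseteq E$. The second family contains, for each arc $(S,a)$ of level $i$, the inequality
\begin{equation}\label{P2}\tag{P2}
r_i\le(\psi^{i,a})^\top w+2D_S+2D_{S+a}.
\end{equation}
The \emph{guards} of an arc $(S,b)$ of level $i$ are the function $D_S+\tau_i$ and the functions $D_S+D_{S+a}$ for all arcs $(S,a)$ with $a<b$. For each arc $(S,b)$ of level $i$, each of its guards $G$, and each index $j$ with $\psi^{i,b}_j=1$, the third family contains
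\begin{equation}\label{P3}\tag{P3}
w_j+\sum_{j'<j:\ \psi^{i,b}_{j'}=0}w_{j'}\ \ge\ 1-G.
\end{equation}
Finally, $\cC$ contains one cut for each arc $(S,a)$ of level $i$, namely
\begin{equation}\label{cut}\tag{cut}
\gamma_{S,a}:=4B(a-\tau_i)+(\psi^{i,a})^\top w-r_i+3D_{S+a}-2qD_S\ \le\ 0.
\end{equation}
With all inequalities written as $\gamma\le0$, the nonzero coefficients of the variables belong to $\{1,-1,2,4,-3,-4B,2q-3\}$. We choose an integer $C\ge2Bd$, polynomially bounded in $\ell$, that bounds the absolute values of all coefficients and constant terms.

To each node $\sigma=(a_1,\dots,a_t)$ we assign a point $y(\sigma)$ as follows:
\begin{itemize}
\item $\tau_i=a_i$ for $i\le t$, and $\tau_i=0$ otherwise;
\item $p_{(\beta(i),a_i)}=B+1-\lceil i/(2h)\rceil$ for $i\le t$, and $p_e=0$ for $e\notin S_t$;
\item $w$ is the code of the label of the best candidate, or $w=0$ if there is no candidate;
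\item $r_i=(\psi^{i,a_i})^\top w$ for $i\le t$, and $r_i=0$ otherwise.
\end{itemize}
No candidate has label $(i,a_i)$, so $0\le r_i\le2$. All entries lie in $[0,2B]$, and hence $y(\sigma)\in Y$.

\begin{lemma}\label{lem:point}
The point $y(\sigma)$ satisfies $\cP$ and the cuts of all arcs that are not candidates of $\sigma$. If $\sigma$ has candidates, the cut of the best one has positive violation, and this violation is strictly larger than that of any other cut.
\end{lemma}
\begin{proof}
All functions are evaluated at $y(\sigma)$. In each block, the nonzero entries of $p$ are $B,B-1,\dots$, in the order in which $\sigma$ selects the elements. Thus every $D_T$ is a nonnegative integer, which gives~\eqref{P1}. A state $S$ has at most $B$ elements in each block. So $D_S=0$ holds exactly if, for every $\beta$, the set $S\cap E_\beta$ consists of the first $|S\cap E_\beta|$ elements selected by $\sigma$ in $E_\beta$. As these cardinalities are determined by $|S|$, we obtain for all states $S$ that
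\begin{equation}\label{eq:D}
D_S=0\ \text{ if } S\in\{S_0,\dots,S_t\},\qquad D_S\ge1\ \text{ otherwise.}
\end{equation}

For $i>t$, inequality~\eqref{P2} holds because $r_i=0$. For $i\le t$, it holds with equality for the arc $(S_{i-1},a_i)$. For every other arc of level $i$, its right-hand side is at least $2\ge r_i$ by~\eqref{eq:D}.

All guards are nonnegative integers. By~\eqref{eq:D}, an arc has a vanishing guard if and only if it is a candidate. So~\eqref{P3} needs to be checked only for a candidate with code $\psi$ and an index $j$ with $\psi_j=1$ and $w_j=0$. In this case, $w$ is lexicographically larger than $\psi$. The first index $j'$ at which they differ then satisfies $j'<j$, $\psi_{j'}=0$, and $w_{j'}=1$, as required.

Now consider the cut of an arc $(S,a)$ of level $i$, and note that $D_{S+a}\le D_S+B$. If $S\notin\{S_0,\dots,S_t\}$, then~\eqref{eq:D} yields
\[
\gamma_{S,a}\le8B^2+q+3B-(2q-3)<0.
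\]
Otherwise $S=S_{i-1}$ and $D_S=0$. For $a=a_i$, we have $\gamma_{S,a}=0$. For $a<a_i$, no candidate has label $(i,a)$, so that $\gamma_{S,a}\le-4B+2+3B\le0$. For a candidate other than the best one, we get $\gamma_{S,a}\le8B^2+2+3B<q$. For the best candidate, we get $\gamma_{S,a}\ge4B+q-2>q$.
\end{proof}

In particular, the point of the last leaf satisfies all inequalities, so Lemma~\ref{lem:sim} applies.

A set $A$ of arcs determines a node $\sigma(A)$ by the following greedy procedure. Start from the empty sequence. As long as $A$ contains an arc $(S,a)$ whose tail is the current state, append the largest such $a$. Comparing two such walks at their first difference shows that $A'\subseteq A$ implies $\sigma(A')\le\sigma(A)$.

\begin{lemma}\label{lem:lexmin}
For every set $A$ of arcs, $y(\sigma(A))$ is the lexicographically smallest point of $Y$ that satisfies $\cP$ and the cuts of all arcs in $A$.
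\end{lemma}
\begin{proof}
Let $\sigma=\sigma(A)=(a_1,\dots,a_t)$. By the greedy choice, $A$ contains no candidate of $\sigma$, so $y(\sigma)$ is feasible by Lemma~\ref{lem:point}. Let $y$ be any feasible point. We show that each coordinate of $y$ is at least that of $y(\sigma)$, provided that all earlier coordinates agree.

We have $D_{S_0}=0$. Suppose that $i\le t$ and $D_{S_{i-1}}=0$ at $y$. The cut of $(S_{i-1},a_i)\in A$ and inequality~\eqref{P2} for the same arc add up to
\[
4B(\tau_i-a_i)\ge D_{S_i}\ge0.
\]
Hence $\tau_i\ge a_i$, and equality implies $D_{S_i}=0$. For $i>t$, we have $\tau_i\ge0$. This settles the coordinates of $\tau$ by induction.

If $\tau$ agrees with $y(\sigma)$, the equations $D_{S_1}=\dots=D_{S_t}=0$ fix $p$ on $S_t$ to the values in $y(\sigma)$. The other entries of $p$ are nonnegative, and they vanish in $y(\sigma)$.

Suppose that $\tau$ and $p$ agree. For the entries of $w$ that vanish in $y(\sigma)$, there is nothing to show. For any other entry $w_j$, we use~\eqref{P3} for the best candidate and a vanishing guard. If the earlier entries of $w$ agree, this inequality reads $w_j\ge1$.

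Finally, if $\tau$, $p$, and $w$ agree, the cut of $(S_{i-1},a_i)$ reads $r_i\ge(\psi^{i,a_i})^\top w$ for $i\le t$, while $r_i\ge0$ for $i>t$.
\end{proof}

\subsection{Counting the iterations}\label{sec:count}

Consider any run on the instance given by Lemma~\ref{lem:sim}, or on a sufficiently small perturbation of it. Let $A^k$ be the set of arcs whose cuts are represented in $V^k$, and let $\sigma^k:=\sigma(A^k)$. We call an iteration $k\in\{k_0,\dots,k^*\}$ \emph{regular} if $y^k$ satisfies $\cP$.

In a regular iteration, Lemma~\ref{lem:lexmin} gives $y^k=y(\sigma^k)$. By Lemmas~\ref{lem:sim} and~\ref{lem:point}, a regular iteration $k<k^*$ thus generates the best candidate of $\sigma^k$, and no other iteration before $k^*$ generates an arc. Iteration $k^*$ is regular, and $\sigma^{k^*}$ is the last leaf.

\begin{lemma}\label{lem:walk}
If $k<k'$ are consecutive regular iterations, then $(\sigma^k)^+$ is a prefix of $\sigma^{k'}$.
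\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sim}(i), we have $\sigma^{k'}>\sigma^k$. Let $A$ consist of $A^k$ and the best candidate of $\sigma^k$. Then $A^{k'}\subseteq A$, so that $(\sigma^k)^+\le\sigma^{k'}\le\sigma(A)$. The node $\sigma(A)$ is a descendant of $(\sigma^k)^+$, and the descendants of a node form an interval in our order.
\end{proof}

The run thus performs a depth-first search in which stored arcs may let it skip subtrees. We show that it cannot skip too many of them.

A node $\sigma$ is \emph{visited} if it is a prefix of $\sigma^k$ for some regular $k$. We denote the first such $k$ by $e(\sigma)$. A visited node $\sigma$ is \emph{clean} if no arc in $A^{e(\sigma)}$ has tail $S(\rho)$ for a descendant $\rho$ of $\sigma$ at distance less than $h$.

\begin{lemma}\label{lem:clean}
Suppose that the run has memory $M$. Then every clean node $\sigma$ of depth at most $\ell-h$ has at least $(B+1)^h-M$ clean descendants at distance $h$.
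\end{lemma}
\begin{proof}
We begin with an observation. Let $\sigma'$ be a visited descendant of $\sigma$, and let $\rho$ be a descendant of $\sigma'$ within distance $2h$ from $\sigma$. Then
\begin{equation}\label{eq:old}
\text{every arc of $A^{e(\sigma')}$ with tail $S(\rho)$ already belongs to $A^{e(\sigma)}$.}
\end{equation}
Otherwise, such an arc is generated in a regular iteration $k$ with $e(\sigma)\le k<e(\sigma')$. By monotonicity, $\sigma^k$ is a descendant of $\sigma$. The tail of the generated arc is the state of a prefix of $\sigma^k$. This prefix has the same length as $\rho$, so it equals $\rho$ by~\eqref{eq:distinct}. But then $\sigma'$ is a prefix of $\sigma^k$, contradicting $k<e(\sigma')$.

We next show that all descendants of $\sigma$ within distance $h$ are visited. By induction, it suffices to consider a child $\chi$ of a visited descendant $\rho$ at distance less than $h$. Since $\sigma$ is clean, \eqref{eq:old} with $\sigma'=\rho$ shows that $A^{e(\rho)}$ has no arc with tail $S(\rho)$. Hence $\sigma^{e(\rho)}=\rho$. As the run reaches the last leaf, there are consecutive regular iterations $k<k'$ with
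\[
\rho\le\sigma^k<\chi\le\sigma^{k'}.
\]
If $(\sigma^k)^+<\chi$, then $(\sigma^k)^+$ is a descendant of an earlier child of $\rho$. By Lemma~\ref{lem:walk}, so is $\sigma^{k'}$, which contradicts $\chi\le\sigma^{k'}$. Thus $(\sigma^k)^+=\chi$, and $\chi$ is visited.

There are at least $(B+1)^h$ descendants $\sigma'$ at distance $h$. If such a node is not clean, then by~\eqref{eq:old} the set $A^{e(\sigma)}$ contains an arc with tail $S(\rho)$ for a descendant $\rho$ of $\sigma'$ at distance less than $h$. By~\eqref{eq:distinct}, different nodes $\sigma'$ require different arcs. So at most $M$ of them are not clean.
\end{proof}

\begin{theorem}\label{thm:param}
For all integers $B\ge2$ and $h\ge61B^3$, there is a nondegenerate instance of~\eqref{C} with $n=O(hB)$ variables and at most $n$ scenarios on which every run with memory $B^h$ has at least $B^{h(2B-1)}$ iterations. The same bound holds after every sufficiently small perturbation of the scenarios. The encoding length is polynomial in $n$, and LIN-O can be implemented in polynomial time.
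\end{theorem}
\begin{proof}
We use the instance constructed above. Its size is bounded by Lemma~\ref{lem:sim}, since $d\le16hB$ and $C$ is polynomial in $hB$.

There is a clean node of depth $0$ or $h$. Indeed, in the first regular iteration, only the starting vertex can represent an arc. If the root is not clean, the tail of this arc has fewer than $h$ elements. In this case, consider the first regular iteration $k$ in which $\sigma^k$ has length at least $h$. All arcs generated earlier also have tails with fewer than $h$ elements, so the prefix of $\sigma^k$ of length $h$ is clean.

We have $(B+1)^h-B^h\ge hB^{h-1}\ge B^h$. Applying Lemma~\ref{lem:clean} at least $\ell/h-1=2B-1$ times, we find at least $B^{h(2B-1)}$ visited leaves. Each of them requires its own iteration.

It remains to describe LIN-O. Group the inequalities by their family, by the type of guard, and by the indices $i,a,b,j$ as far as they occur. For~\eqref{P1}, group them by $\beta$ and $|T|$. This gives polynomially many groups. Within a group, the constant term is fixed, and $v_\gamma$ is an affine function of the incidence vector of $S$ or $T$. This set ranges over all sets that have a prescribed number of elements in each block and avoid at most two prescribed elements. A linear function can thus be minimized over each group by sorting.
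\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $\eta>0$ with the following property. For all integers $n$ and $M$ with $2\le M\le2^{\eta n}$, there is a nondegenerate instance of~\eqref{C} with $X\subseteq\{0,1\}^n$, at most $n$ scenarios, encoding length polynomial in $n$, and a polynomial-time oracle LIN-O, on which every run with memory $M$ has at least
\[
(n/\log M)^{\eta n}
\]
iterations. The same bound holds after every sufficiently small perturbation of the scenarios.
\end{theorem}
\begin{proof}
Let $K\ge1$ be a constant such that Theorem~\ref{thm:param} uses at most $KhB$ variables. Put $u:=n/\log M$, so that $1/\eta\le u\le n$, and choose
\[
B:=\big\lfloor(u/(122K))^{1/4}\big\rfloor,\qquad h:=\lfloor n/(KB)\rfloor.
\]
If $\eta$ is small enough, then $B\ge\max\{2,u^{1/5}\}$ and $h\ge n/(2KB)$. From $n\ge122KB^4$, we obtain $h\ge61B^3$. From $u\ge2KB$, we obtain $h\ge\log M$ and hence $B^h\ge M$. We apply Theorem~\ref{thm:param} and add coordinates fixed to zero to reach dimension $n$. The number of iterations is at least $B^{hB}\ge u^{n/(10K)}$, which proves the claim for $\eta\le1/(10K)$.
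\end{proof}

\begin{remark}
For $M=2^{o(n)}$, the bound in Theorem~\ref{thm:main} is $2^{\omega(n)}$. It thus exceeds every fixed power of $|X|$ for large $n$, and some vertex is dropped and regenerated $2^{\omega(n)}$ times. On the same instances, the method without dropping needs at most $|X|$ iterations.
\end{remark}

\section{A matching dropping rule}\label{sec:upper}

We now show that $O(n^2)$ vertices suffice to achieve $n^{O(n)}$ iterations. Throughout this section, the instance is rational and nondegenerate, with encoding length $L\ge n$. We use an implementation of SIM-O that returns basic solutions, so that $|\supp\alpha^k|\le N:=n+1$. Define
\[
z_k:=f(x^k),\qquad \varphi_k(x):=(c^k)^\top(x-x^k),\qquad g_k:=-\varphi_k(\hat x^k).
\]
The definitions of the oracles and the subgradient inequality give
\begin{equation}\label{eq:facts}
\varphi_k\ge0\ \text{ on } V^k,\qquad \varphi_k\ge-g_k\ \text{ on } X,\qquad \varphi_k(x^j)\le z_j-z_k\ \text{ for all } j,k.
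\end{equation}
By Lemma~\ref{lem:strict}, the values $z_k$ decrease strictly. Moreover, $\varphi_k=\sum_j\lambda^k_js_j-z_k$, and $(\lambda^k,z_k)$ is the unique optimal solution of the linear program in~\eqref{eq:dual}. There is hence a number $H$, polynomial in $L$, such that all positive values $g_k$ and all differences $z_j-z_k$ with $j<k$ lie in $[2^{-H},2^H]$.

Our rule organizes the non-final iterations into nested intervals, which we call \emph{phases}. The outermost phase consists of all of them. With $\delta:=1/(2N^3)$, each phase is divided from left to right into \emph{anchors} and subphases. Its first iteration is an anchor. For any later iteration $k$ of the phase, let $a$ be its most recent anchor, and proceed as follows.
\begin{itemize}
\item If $g_k<g_a/2$, then $k$ is an anchor.
\item Otherwise, $k$ starts a new subphase if $k=a+1$, or if the current subphase started in iteration $j$ and $z_a-z_k>(1+\delta)(z_a-z_j)$.
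\item In the remaining case, $k$ joins the current subphase.
\end{itemize}
Each subphase is divided recursively in the same way. The phases $I_0\supset I_1\supset\dots\supset I_R$ containing an iteration $k$ are known as soon as $z_k$ and $g_k$ have been computed. If $j_1,\dots,j_R$ are the first iterations of $I_1,\dots,I_R$, we set
\begin{equation}\label{keep}\tag{keep}
W^k:=\supp\alpha^k\cup\supp\alpha^{j_1}\cup\dots\cup\supp\alpha^{j_R}.
\end{equation}
In other words, the support at the start of a subphase is kept until this subphase ends.

\begin{lemma}\label{lem:pin}
For every subphase $J$ of a phase $I$, there is an iteration $t\in I$ such that $0\le\varphi_k(\hat x^t)\le g_k/N^2$ for all $k\in J$.
\end{lemma}
\begin{proof}
Let $j$ be the first iteration of $J$, and let $a<j$ be the preceding anchor of $I$. By~\eqref{eq:facts}, we have $\varphi_a(x^j)\le-(z_a-z_j)<0$. So some $v\in\supp\alpha^j$ satisfies
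\[
\alpha^j_v\,\varphi_a(v)\le-(z_a-z_j)/N.
\]
This implies $v\notin V^a$, so that $v=\hat x^t$ for some $t$ with $a\le t<j$. It also implies $\alpha^j_v\ge(z_a-z_j)/(Ng_a)$.

For $k\in J$, the rule ensures $\supp\alpha^j\subseteq V^k$. Using~\eqref{eq:facts} and the definition of subphases, we get
\[
0\le\alpha^j_v\,\varphi_k(v)\le\varphi_k(x^j)\le z_j-z_k\le\delta(z_a-z_j).
\]
Therefore $0\le\varphi_k(v)\le\delta Ng_a\le2\delta Ng_k=g_k/N^2$.
\end{proof}

The next lemma uses a determinant exchange argument, as known from the construction of barycentric spanners~\cite{AK}.

\begin{lemma}\label{lem:depth}
Every chain $I_0\supset I_1\supset\dots\supset I_R$, in which each member is a subphase of its predecessor, satisfies $R\le3N/2$.
\end{lemma}
\begin{proof}
For $r=1,\dots,R$, let $t_r\in I_{r-1}$ be the iteration given by Lemma~\ref{lem:pin} for the subphase $I_r$. Set $u_r:=(1,\hat x^{t_r})\in\{0,1\}^N$, and regard $\varphi_{t_r}/g_{t_r}$ as a linear form $\pi_r$ on $\R^N$. For $1\le i<r$, we have $t_r\in I_i$. Hence
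\[
\pi_r(u_r)=-1,\qquad |\pi_r(u_i)|\le1/N^2\quad\text{for } i<r.
\]
Call $u_r$ \emph{new} if it is not in the span of its predecessors. There are at most $N$ new vectors. Extend them by unit vectors to the columns of a nonsingular $N\times N$ matrix, whose determinant has absolute value at least one.

We process the other vectors $u_r$ in increasing order of $r$, maintaining that the columns taken from $u_1,\dots,u_{r-1}$ form a basis of the span of these vectors. Write $u_r$ in this basis. Applying $\pi_r$ shows that the absolute values of the coefficients sum to at least $N^2$, so one of them is at least $N$. We replace the corresponding column by $u_r$. This preserves the invariant and multiplies the absolute value of the determinant by at least $N$. The matrix remains binary, so by Hadamard's inequality its determinant never exceeds $N^{N/2}$ in absolute value. Thus at most $N/2$ vectors are not new.
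\end{proof}

\begin{theorem}\label{thm:upper}
On every nondegenerate rational instance of encoding length $L$, simplicial decomposition with basic solutions of SIM-O and the rule~\eqref{keep} has memory $3(n+1)^2$ and stops after $L^{O(n)}$ iterations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:depth}, we have $|V^{k+1}|\le(3N/2+1)N+1\le3N^2$.

Within a phase, $g_a$ is more than halved from one anchor to the next, so there are at most $2H+1$ anchors. After a fixed anchor $a$, the value $z_a-z_j$ grows by a factor of more than $1+\delta\ge2^\delta$ from the start of one subphase to the next. Each anchor is thus followed by at most $2H/\delta+1$ subphases. Altogether, a phase is divided into at most $Q:=(2H+1)(2H/\delta+2)$ parts. The non-final iterations are the leaves of the resulting tree, which has depth at most $3N/2+1$ by Lemma~\ref{lem:depth}. Their number is at most $Q^{3N/2+1}=L^{O(n)}$.
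\end{proof}

\begin{remark}
Fix $\varepsilon\in(0,1)$ and a polynomial bound on the encoding length that admits the instances of Theorem~\ref{thm:main}. Let $3(n+1)^2\le M\le2^{n^{1-\varepsilon}}$. By Theorems~\ref{thm:main} and~\ref{thm:upper}, the best worst-case number of iterations achievable with memory $M$ on nondegenerate instances within this bound is $n^{\Theta(n)}$. In the whole range, additional memory can only change the constant in the exponent.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that no dropping rule with subexponential memory can strengthen the finite termination result of~\cite{BBDR} to a bound of $2^{O(n)}$ iterations, or to a bound polynomial in the number of feasible solutions. For nondegenerate instances of polynomial encoding length and memory limits from $3(n+1)^2$ up to $2^{n^{1-\varepsilon}}$, the correct order is $n^{\Theta(n)}$.

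Our lower bound has some limitations. The set $X$ is constructed for the purpose, and we do not know whether the same bound holds, e.g., for the spanning trees of a graph with $n$ edges. The scenarios contain numbers of exponentially different sizes, and we make no claim for perturbations of inverse polynomial relative size. The bound also does not cover methods that stabilize the subproblem or replace vertices by convex combinations.

Finally, the tradeoff remains open for nearly exponential memory. For $M=2^{n/\log n}$, the optimal number of iterations on nondegenerate instances of polynomial encoding length lies between $(\log n)^{\Omega(n)}$ and $n^{O(n)}$. It would be interesting to know whether some rule achieves $(n/\log M)^{O(n)}$ iterations in this range.

\begin{thebibliography}{99}\small

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.

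\bibitem{BY} D.~P. Bertsekas and H.~Yu. A unifying polyhedral approximation framework for convex optimization. \emph{SIAM J. Optim.} 21, 2011.

\bibitem{BBDR} E.~Bettiol, C.~Buchheim, M.~De Santis, and F.~Rinaldi. An oracle-based framework for robust combinatorial optimization. arXiv:2201.01077, 2022.

\bibitem{DW} G.~B. Dantzig and P.~Wolfe. Decomposition principle for linear programs. \emph{Oper. Res.} 8, 1960.

\bibitem{DHR} J.~A. De Loera, J.~Haddock, and L.~Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. \emph{SIAM J. Comput.} 49, 2020.

\bibitem{DM} Y.~Disser and N.~Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

\bibitem{FS} J.~Fearnley and R.~Savani. The complexity of the simplex method. arXiv:1404.0605, 2014.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

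\bibitem{HLV} D.~W. Hearn, S.~Lawphongpanich, and J.~A. Ventura. Restricted simplicial decomposition: computation and extensions. \emph{Math. Programming Study} 31, 1987.

\bibitem{HK} M.~Held and R.~M. Karp. A dynamic programming approach to sequencing problems. \emph{J. SIAM} 10, 1962.

\bibitem{Hohenbalken} B.~von Hohenbalken. Simplicial decomposition in nonlinear programming algorithms. \emph{Math. Program.} 13, 1977.

\bibitem{Holloway} C.~A. Holloway. An extension of the Frank and Wolfe method of feasible directions. \emph{Math. Program.} 6, 1974.

\bibitem{Kelley} J.~E. Kelley. The cutting-plane method for solving convex programs. \emph{J. SIAM} 8, 1960.

\bibitem{KM} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}. Academic Press, 1972.

\bibitem{KY} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.} 44, 2015.

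\bibitem{LT} T.~Lengauer and R.~E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. \emph{J. ACM} 29, 1982.

\bibitem{Murphy} F.~H. Murphy. Column dropping procedures for the generalized programming algorithm. \emph{Management Sci.} 19, 1973.

\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NW} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.} 49, 1994.

\bibitem{ONeill} R.~P. O'Neill. Column dropping in the Dantzig--Wolfe convex programming algorithm: computational experience. \emph{Oper. Res.} 25, 1977.

\bibitem{Rado} R.~Rado. An inequality. \emph{J. London Math. Soc.} 27, 1952.

\bibitem{ZS} B.~H. Zhang and T.~Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

\end{thebibliography}
\end{document}
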